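# The Wilks phenomenon with nuisance parameters in linear classification

Claude

*Autonomous unpublished manuscript*

**Abstract** In smooth models, the likelihood ratio statistic for two nested hypotheses has a limit distribution that depends only on the difference of their dimensions. Boucheron and Massart showed that in classification the empirical excess risk of a single model satisfies Gamma-type moment bounds. This paper asks whether nuisance parameters still cancel when two models are compared. For linear classifiers with Gaussian covariates and growing dimension, the empirical excess risks of finitely many models are shown to be jointly asymptotically Gaussian, with a covariance given in closed form by the root of a cubic equation. Under random classification noise with a small margin, the likelihood ratio statistic behaves like a multiple of a Chi-square variable. Its mean is asymptotically $\sqrt{27/2}$ times the number of tested parameters. Its scale depends on the proportion of nuisance parameters, and goes from $2-\sqrt6/2$ to $1/\sqrt6$ as this proportion goes from 0 to 1. The proof computes the distance between empirical risk minimizers fitted in different models on overlapping samples.

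**Keywords** Wilks phenomenon · Empirical excess risk · Nuisance parameters · Linear classifiers · Disorder chaos

**Mathematics Subject Classification** 60F05 · 60G15 · 62H30

## 1 Introduction

The theorem of Wilks [18] concerns composite hypotheses. Consider two nested smooth models of dimensions $D_0<D$, the smaller of which contains the sampling distribution. Let $\Lambda$ be twice the difference between the two maximal log-likelihoods. Then $\Lambda$ is asymptotically $\chi^2_{D-D_0}$. The $D_0$ parameters fitted under both hypotheses, the nuisance parameters, leave no trace in the limit: neither their value nor their number matters. Fan et al. [10] made insensitivity to nuisance parameters the defining feature of the Wilks phenomenon in large models. They look for a constant $c$ such that $\Lambda/c$ is asymptotically Gaussian with a variance equal to twice its mean, as a Chi-square variable with many degrees of freedom would be.

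Boucheron and Massart [2] carried the phenomenon over to statistical learning. Let $R_n$ be the empirical risk, and let $\bar f$ and $\widehat f$ minimize the risk and the empirical risk over a model. They proved Gamma-type moment bounds for the empirical excess risk
$$Z=n\big(R_n(\bar f)-R_n(\widehat f)\big).$$
This is the statistic of a simple hypothesis. A test between two models, or a penalized criterion, uses instead the number of training errors saved by the larger model. When both models contain the Bayes classifier, this number is the difference of two empirical excess risks. Do the nuisance parameters cancel in this difference? Separate bounds on the two terms cannot tell, because the answer depends on their covariance.

We settle the question for linear classifiers with Gaussian covariates. The answer is simplest under random classification noise, where each label agrees with the Bayes classifier with probability $(1+\beta)/2$ and empirical risk minimization is maximum likelihood estimation. Assume that $D\to\infty$, $\beta\to0$, $n\beta^2/D\to\infty$ and $D_0/D\to\alpha<1$. Then
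$$\mathbb E\Lambda\sim\sqrt{27/2}\,(D-D_0),\qquad \frac{\Lambda-\mathbb E\Lambda}{\sqrt{2c(\alpha)\,\mathbb E\Lambda}}\Rightarrow\mathcal N(0,1),$$
where $c$ is an explicit algebraic function with $c(0)\approx0.775$, $c(1/2)\approx0.553$ and $c(1^-)\approx0.408$. Nuisance parameters thus cancel in the mean, but not in the fluctuations.

Limit theorems for likelihood ratios in growing dimension are available for smooth likelihoods, for example in exponential families [16] and logistic regression [4,17]. Sur et al. [17] also find a rescaled Chi-square distribution. Their rescaling disappears when $D/n\to0$, whereas ours persists however large $n$ is. For linear classifiers and the classification loss, Kim and Pollard [12] describe the limit process in fixed dimension, and Mukherjee et al. [15] obtain rates of convergence in growing dimension. These works do not give the fluctuations of the training error in high dimension.

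Near the Bayes classifier, the empirical process resembles Lévy's Brownian motion, whose restriction to a sphere is a spherical spin glass. This view of fields with isotropic increments is developed in [11,13]. The closest earlier work is that of Chen and Sen [8], whose formula for the ground state energy gives our first-order estimates. They also prove disorder chaos and a central limit theorem, for a single spin glass with a smooth and even covariance. Our covariance is neither smooth nor even, and we must compare maxima over spheres of different radii lying in different subspaces. Moreover, the Gaussian approximation we use is only accurate to first order, so the fluctuations have to be analyzed on the sample itself.

Section 3 turns the Efron–Stein bound of [2] into an approximate identity for covariances, and then evaluates it (Theorem 2). Section 4 proves the joint central limit theorem (Theorem 3). Both sections allow polynomial noise conditions, and they cover logistic and probit labels throughout the range $1\ll D\ll n$. Section 5 deals with likelihood ratios. The appendix computes the distances between empirical risk minimizers (Theorem 1), on which these results rest.

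## 2 Notation and background

The observations $U_i=(X_i,Y_i)$, $i\le n$, are independent with distribution $P$, and $P_n$ is their empirical distribution. Labels belong to $\{-1,1\}$ and $X$ is standard Gaussian in $\mathbb R^{D+1}$. Any other invertible covariance reduces to this one by a linear change of variables. For a unit vector $w$, let $f_w(x)=\operatorname{sign}\langle w,x\rangle$. The risk is $R(f)=P\{f(X)\ne Y\}$, and
$$\rho(w,w')=P\{f_w(X)\neq f_{w'}(X)\}=\tfrac1\pi\arccos\langle w,w'\rangle .$$
The Bayes classifier is assumed to be $f^*=f_{w^*}$. The relative losses $h_w(x,y)=y(f_w(x)-f^*(x))/2$ are bounded by 1 and satisfy $Ph_w=R(f^*)-R(f_w)$, as well as
$$Ph_wh_{w'}=\tfrac12\big(\rho(w,w^*)+\rho(w',w^*)-\rho(w,w')\big).\tag{1}$$

We identify the orthogonal complement of $w^*$ with $\mathbb R^D$. A subspace $L\subseteq\mathbb R^D$ defines the model $\{f_w: w\in\mathbb Rw^*\oplus L\}$, which has $\dim L$ free parameters. Its empirical excess risk is $Z=n\sup_wP_nh_w=nP_n\widehat h$, where $\widehat h=h_{\widehat w}$. Almost surely, each labelling of the sample by the model is produced by a relatively open set of unit vectors. We may therefore take $\widehat w$ in a countable dense set containing $w^*$, and break ties by a fixed enumeration.

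All limits are taken along a sequence of problems in which $n$, $D$, $P$ and the models vary.

**Assumption 1** (*Noise conditions*) There are fixed $\gamma\ge1$ and $\kappa_0>0$, and a number $\beta>0$ that may vary along the sequence, such that for all $w$, with $p=\rho(w,w^*)$,
$$R(f_w)-R(f^*)\ge\kappa_0\beta p^\gamma .$$
Moreover $R(f_w)-R(f^*)=(1+o(1))\beta p^\gamma$ as $p\to0$, uniformly in $w$ and along the sequence.

Let $E_*=(27/2)^{1/4}$, and let $p_*$ be the positive root of
$$2\gamma\sqrt n\,\beta p^\gamma=E_*\sqrt{Dp}.\tag{2}$$
This is the fixed point equation of [2], with constants chosen for the present problem.

**Assumption 2** (*Asymptotic regime*) We have $D\to\infty$, $p_*\to0$ and $a_n:=\sqrt{D/(np_*)}\to0$. There is a fixed number $J$ of subspaces $L_j$, with orthogonal projections $\Pi_j$, and $\operatorname{tr}(\Pi_j\Pi_k)/D\to\alpha_{jk}$ for all $j,k$. The limits $\alpha_j=\alpha_{jj}$ are positive.

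By (2), $\beta p_*^\gamma=E_*a_np_*/(2\gamma)=o(p_*)$. We write $Z_j,\widehat w_j,\widehat h_j$ for the objects attached to $L_j$. The letter $C$ denotes constants that do not vary along the sequence.

Random classification noise satisfies Assumption 1 with $\gamma=1$. The conditions $p_*\to0$ and $a_n\to0$ then mean $n\beta^2/D\to\infty$ and $\beta\to0$. Suppose instead that $\mathbb E[Y\mid X]=\ell(\langle w^*,X\rangle)$, where $\ell$ is a fixed odd increasing function with $0<\ell'(0)<\infty$. Integration over a planar wedge gives $\gamma=2$ and $\beta=(\pi/2)^{3/2}\ell'(0)$, and both conditions reduce to $D/n\to0$.

The next lemma specializes the risk bounds of [2,14]. It is proved in the appendix.

**Lemma 1** *Under Assumption 1, for all $n,D\ge1$, all subspaces $L$ and all $x>0$, with probability at least $1-2e^{-x}$,*
$$\max\big(-P\widehat h,P_n\widehat h\big)\le C\beta p_*^\gamma\Big(1+\frac xD\Big),\qquad \rho(\widehat w,w^*)\le Cp_*\Big(1+\frac xD\Big),$$
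*where $C$ depends only on $\gamma$ and $\kappa_0$.*

Standard facts on Gaussian processes are used freely: concentration, Dudley's bound, Sudakov's minoration and the Sudakov–Fernique comparison. They can be found in [1].

## 3 The covariance of empirical excess risks

### 3.1 A generic identity

For $t\in[0,1]$, let $U^t$ be the sample obtained from $U=(U_1,\dots,U_n)$ by keeping each observation independently with probability $t$, and otherwise replacing it by an independent copy. Let $F$ and $G$ be bounded symmetric functions of the sample. Then
$$\mathbb E[FG]-\mathbb EF\,\mathbb EG=n\int_0^1\mathbb E\Big[\operatorname{cov}_P\big(F(U_1,\dots,U_{n-1},\cdot),\,G(U^t_1,\dots,U^t_{n-1},\cdot)\big)\Big]dt.\tag{3}$$
To see this, keep the $i$th observation with probability $t_i$. The expected product of $F$ on the old sample and $G$ on the new one is affine in each $t_i$. Its slope in $t_n$ is the expected covariance in (3). It remains to set all $t_i$ equal to $t$, use symmetry and integrate. Identities of this kind are classical, see [5,6].

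**Proposition 1** *Let $\mathcal H_1,\dots,\mathcal H_J$ be countable classes containing $0$, with $|h|\le1$ and $Ph\le0$ for all their elements. Assume that suprema are achieved, and let $Z_j=n\sup_{\mathcal H_j}P_nh=nP_n\widehat h_j$. Let $\check h_j$ and $\check h_j^t$ be the maximizers based on the first $n-1$ observations of $U$ and of $U^t$. Set $\mathcal E_j=\mathbb E[P_n\widehat h_j-P\check h_j]$. Then*
$$\Big|\operatorname{Cov}(Z_j,Z_k)-n\int_0^1\mathbb E\big[P\check h_j\check h_k^t\big]dt\Big|\le2n(\mathcal E_j+\mathcal E_k).$$

*Proof* Let $\Delta_j(u)$ be the change in the $j$th supremum when the observation $u$ is appended to $U_1,\dots,U_{n-1}$. Define $\Delta_j^t$ likewise from $U^t$, and set $C_{jk}(t)=\operatorname{cov}_P(\Delta_j,\Delta_k^t)$. By (3),
$$\operatorname{Cov}(Z_j,Z_k)=n\int_0^1\mathbb EC_{jk}(t)\,dt .$$

As in [2], we have $-1\le\check h_j\le\Delta_j\le1$, and deleting $U_i$ lowers $Z_j$ by at most $\widehat h_j(U_i)$. Summing over $i$ and using exchangeability gives $\mathbb EP\Delta_j\le\mathbb EP_n\widehat h_j$. Hence
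$$\mathbb EP|\Delta_j-\check h_j|\le\mathcal E_j.\tag{4}$$
Since $P_n\widehat h_j\ge0\ge P\check h_j$, we also have $\mathbb E|P\check h_j|\le\mathcal E_j$, and so $\mathbb E|P\Delta_j|\le2\mathcal E_j$. All these functions are bounded by 1. Therefore each of $\mathbb E|P\Delta_j\Delta_k^t-P\check h_j\check h_k^t|$ and $\mathbb E|P\Delta_j\,P\Delta_k^t|$ is at most $\mathcal E_j+\mathcal E_k$. This yields
$$\mathbb E\big|C_{jk}(t)-P\check h_j\check h_k^t\big|\le2(\mathcal E_j+\mathcal E_k),\tag{5}$$
and the proposition follows. □

### 3.2 Distances between minimizers and limiting covariances

In view of (1), we need the distance between $\widehat w_j$ and the minimizer $\widehat w_k^t$ computed from $U^t$. Let
$$r_j=\alpha_j^{1/(2\gamma-1)},\qquad \Sigma_{jk}=r_j^2+r_k^2,\qquad \tau_{jk}=\frac{\alpha_{jk}}{\sqrt{\alpha_j\alpha_k}}\in[0,1].$$
Let $s_{jk}(t)$ be the largest root of
$$s\,(\Sigma_{jk}-s^2)=2t\,\tau_{jk}\Big(\frac{2r_jr_k}3\Big)^{3/2}.\tag{6}$$
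On $\mathbb R_+$, the left-hand side increases up to $s=\sqrt{\Sigma_{jk}/3}$, where it equals $2(\Sigma_{jk}/3)^{3/2}$, and then decreases. As $\Sigma_{jk}\ge2r_jr_k$, the root $s_{jk}(t)$ lies in $[\sqrt{\Sigma_{jk}/3},\sqrt{\Sigma_{jk}}]$ and is simple for $t<1$. It is continuous on $[0,1]$ and real-analytic on $(0,1)$.

**Theorem 1** *Under Assumptions 1 and 2, for all $j,k$ and every $t\in(0,1)$,*
$$\frac{\rho(\widehat w_j,w^*)}{p_*}\to r_j,\qquad \frac{Z_j}{n\beta p_*^\gamma}\to(2\gamma-1)r_j^\gamma,\qquad \frac{\rho(\widehat w_j,\widehat w_k^t)}{p_*}\to s_{jk}(t)\qquad\text{in }L_1.$$

The proof is in the appendix. The third limit is its main point, and it determines the covariances.

**Theorem 2** *Under Assumptions 1 and 2, $\operatorname{Cov}(Z_j,Z_k)/(np_*)\to\Gamma_{jk}$, where*
$$\Gamma_{jk}=\frac{r_j+r_k}2-\frac{\Sigma_{jk}+3s^2}{8s},\qquad s=s_{jk}(1).$$
*In particular $\Gamma_{jj}=(1-\sqrt6/4)\,r_j$.*

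*Proof* Lemma 1 gives $\mathcal E_j=O(\beta p_*^\gamma)=o(p_*)$. It also shows that $\mathbb E|P\check h_j\check h_k^t|/p_*$ is bounded uniformly in $t$. Apply Theorem 1 with $n-1$ observations, which changes $p_*$ by a factor $1+o(1)$. By (1), (5) and dominated convergence,
$$\int_0^1\mathbb E\Big|\frac{C_{jk}(t)}{p_*}-\frac{r_j+r_k-s_{jk}(t)}2\Big|\,dt\to0.\tag{7}$$
Write $\Sigma=\Sigma_{jk}$ and $s=s_{jk}(1)$. If $\tau_{jk}>0$, the inverse of $s_{jk}(\cdot)$ is read from (6), and
$$\int_0^1s_{jk}(t)\,dt=s+\int_s^{\sqrt\Sigma}\frac{x(\Sigma-x^2)}{s(\Sigma-s^2)}\,dx=\frac{\Sigma+3s^2}{4s}.$$
If $\tau_{jk}=0$, then $s_{jk}\equiv\sqrt\Sigma$ and the result is the same. Finally $s_{jj}(1)=\sqrt{2/3}\,r_j$. □

*Remark 1* As $t\uparrow1$, $s_{jj}(t)$ tends to $\sqrt{2/3}\,r_j$ rather than to 0. Resampling an arbitrarily small fixed fraction of the data moves the minimizer by more than four fifths of its distance to $w^*$. The Efron–Stein bound of [2, inequality (6)] is equivalent here to $nr_jp_*$. It has the right order, and exceeds the variance by the factor $(1-\sqrt6/4)^{-1}\approx2.58$, whatever the noise exponent.

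*Remark 2* In Gaussian linear regression, the covariance of two empirical excess risks is proportional to $\operatorname{tr}(\Pi_j\Pi_k)$. Here two orthogonal subspaces of equal dimension give a limiting correlation of $(1-1/\sqrt2)/(1-\sqrt6/4)\approx0.76$.

## 4 The limit distribution

Relation (7) says more than Theorem 2: the integrand in (3) is asymptotically deterministic. By a principle used in [5,7,8], this forces a Gaussian limit.

**Theorem 3** *Under Assumptions 1 and 2,*
$$\frac1{\sqrt{np_*}}\big(Z_j-\mathbb EZ_j\big)_{j\le J}\Rightarrow\mathcal N(0,\Gamma).$$

*Proof* Fix $\lambda\in\mathbb R^J$. Let
$$\bar Z=\sum_j\lambda_j\frac{Z_j-\mathbb EZ_j}{\sqrt{np_*}},\qquad \Delta=\sum_j\lambda_j\Delta_j,\qquad\sigma^2=\lambda^\top\Gamma\lambda ,$$
and define $\Delta^t$ similarly. The function $\Delta$ is bounded, and $\mathbb EP\Delta^2=O(p_*)$ by (4) and Lemma 1. The variable $\bar Z^-=\bar Z-\Delta(U_n)/\sqrt{np_*}$ does not depend on $U_n$. Identity (3), with $F=e^{ix\bar Z}$ and $G=\bar Z$, reads
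$$\mathbb E\big[\bar Ze^{ix\bar Z}\big]=\frac n{\sqrt{np_*}}\int_0^1\mathbb E\Big[e^{ix\bar Z^-}\operatorname{cov}_P\big(e^{ix\Delta/\sqrt{np_*}},\Delta^t\big)\Big]dt .$$
Replace the inner exponential by $1+ix\Delta/\sqrt{np_*}$. The error is at most $Cx^2n\,\mathbb EP\Delta^2/(np_*)^{3/2}$, which tends to 0 because $np_*\to\infty$. What remains is
$$ix\int_0^1\mathbb E\Big[e^{ix\bar Z^-}\sum_{j,k}\lambda_j\lambda_k\frac{C_{jk}(t)}{p_*}\Big]dt .$$
By (7), and since $|\bar Z-\bar Z^-|\le C/\sqrt{np_*}$, this equals $ix\sigma^2\mathbb Ee^{ix\bar Z}+o(1)$.

The characteristic function $\varphi$ of $\bar Z$ thus satisfies $\varphi'(x)=-\sigma^2x\varphi(x)+o(1)$, uniformly on bounded sets. Integrating the derivative of $e^{\sigma^2x^2/2}\varphi(x)$ gives $\varphi(x)\to e^{-\sigma^2x^2/2}$. □

## 5 Application: likelihood ratios under random classification noise

Assume that, conditionally on $X$, the label equals $f^*(X)$ with a known probability $(1+\beta)/2$. We test the hypothesis that $w^*$ lies in a given subspace of dimension $D_0+1$. Under this hypothesis, the two models correspond to $L_1=\mathbb R^D$ and to a subspace $L_2$ of dimension $D_0$. Twice the log-likelihood ratio is
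$$\Lambda=2\log\frac{1+\beta}{1-\beta}\,(Z_1-Z_2).$$

**Proposition 2** *Assume that $D\to\infty$, $\beta\to0$, $n\beta^2/D\to\infty$ and $D_0/D\to\alpha\in[0,1)$. Under the null hypothesis,*
$$\mathbb E\Lambda\sim\sqrt{27/2}\,(D-D_0),\qquad \operatorname{Var}\Lambda\sim2c(\alpha)\,\mathbb E\Lambda,\qquad\frac{\Lambda-\mathbb E\Lambda}{\sqrt{\operatorname{Var}\Lambda}}\Rightarrow\mathcal N(0,1).$$
*Here*
$$c(\alpha)=\frac1{1-\alpha}\Big(\frac{1+\alpha^2+3s^2}{2s}-\frac{\sqrt6}2(1+\alpha)\Big),$$
*where $s$ is the largest root of $s(1+\alpha^2-s^2)=2(2/3)^{3/2}\alpha^2$. The function $c$ is positive and continuous, $c(0)=2-\sqrt6/2$, and $c(\alpha)\to1/\sqrt6$ as $\alpha\to1$.*

*Remark 3* By rotation invariance, the distribution of $\Lambda$ does not depend on the value of the nuisance parameters. When $D_0=o(D)$, their number does not matter either. The Wilks phenomenon then holds in the sense described in the introduction, with scale $2-\sqrt6/2$ and $(9+6\sqrt6)/5\approx4.74$ degrees of freedom per tested parameter. With as many nuisance parameters as tested ones, the mean is asymptotically the same, but the variance is smaller by about 29%. In that case $Z_2$ and $Z_1-Z_2$ are positively correlated, whereas in smooth models they are asymptotically independent.

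*Remark 4* The statistic is centered at its exact expectation, which is identified only to first order. We do not determine the fluctuations when $D-D_0=o(D)$, or under random classification noise with fixed $\beta$.

*Proof* Here $\gamma=1$, $np_*=E_*^2D/(4\beta^2)$, and $2\log\frac{1+\beta}{1-\beta}\sim4\beta$. Suppose $\alpha>0$. Then $r_1=1$, $r_2=\alpha$ and $\tau_{12}=\sqrt\alpha$, so that $s=s_{12}(1)$ and
$$\Gamma_{11}+\Gamma_{22}-2\Gamma_{12}=(1-\alpha)\,c(\alpha)/2 .$$
The three limits follow from Theorems 1–3, once $c$ is known to be positive.

If $\alpha=0$, apply Lemma 1 to the null model in dimension $D_0\vee1$, together with Proposition 1. This gives $\mathbb EZ_2=o(D/\beta)$ and $\operatorname{Var}Z_2=o(D/\beta^2)$. It then suffices to use the theorems for $Z_1$.

To study $c$, let $\Sigma=1+\alpha^2$ and write $s=(1+x)\sqrt{\Sigma/3}$ with $x\ge0$. Then
$$(1-\alpha)\,c(\alpha)=\frac{\sqrt6}2\big(\sqrt{2\Sigma}-1-\alpha\big)+\frac{\Sigma x^2}{2s},\qquad 3x^2+x^3=2-2\alpha^2\Big(\frac2\Sigma\Big)^{3/2}.$$
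The first term in the expression of $(1-\alpha)c(\alpha)$ is positive for $\alpha<1$, and is $O((1-\alpha)^2)$. As $\alpha\to1$, we have $3x^2\sim1-\alpha$ and $s\to\sqrt{2/3}$, whence $c(\alpha)\to1/\sqrt6$. For $\alpha=0$ the root is $s=1$. □

## Appendix: Locating the empirical risk minimizers

The proof of Theorem 1 starts by replacing the empirical process with Lévy's Brownian motion. For small $t$, two correlated copies of this field are then compared with two copies that are correlated only through their linear parts. Analytic continuation extends the result to all $t<1$. Eldan [9] also treats the ground state formula as a black box and transfers information between values of $t$, in his case by log-convexity.

### A.1 Increments of the empirical process

**Lemma 2** *For any conditional distribution of the labels, and for $D/n\le\epsilon\le p\le1$,*
$$\mathbb E\sup n\big|(P_n-P)(h_w-h_{w'})\big|\le C\Big(\sqrt{nD\epsilon\log\frac{ep}\epsilon}+D\log^2\frac{enp}D\Big),$$
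*where the supremum is over $w,w'$ within $\rho$-distance $p$ of $w^*$ and within distance $\epsilon$ of each other. The constant $C$ is universal.*

*Proof* The distance $\rho$ is equivalent to the Euclidean one. The ball of radius $p$ therefore has $\delta$-nets of log-cardinality at most $N(\delta)=CD\log(ep/\delta)$. Chain along nets at scales $\delta=2^{-i}\epsilon$, and stop at the first scale not exceeding $D/n$. By Bernstein's maximal inequality, the links at scale $\delta$ contribute at most $C(\sqrt{n\delta N(\delta)}+N(\delta))$. These terms add up to the stated bound.

The remainder is at most $2D+2\mathbb E\max_{w_0}Q(w_0)$, where $w_0$ ranges over the last net and
$$Q(w_0)=\sup_{\rho(w,w_0)\le D/n}\#\{i:f_w(X_i)\ne f_{w_0}(X_i)\}.$$
It suffices to prove $\mathbb Ee^{Q(w_0)/16}\le e^{CD}$. This is obvious if $n<4D$.

Otherwise, $w$ is proportional to $w_0+\delta z$, where $\delta=4D/n$, $z\perp w_0$ and $|z|\le1$. A disagreement at $X_i$ implies $|\langle w_0,X_i\rangle|\le\delta|\langle z,X_i\rangle|$. Its indicator is thus at most $V_i(1+\langle z,X_i\rangle^2)$, where $V_i=1\wedge(\delta^2/\langle w_0,X_i\rangle^2)$. Let $\mathcal Z$ be a $1/2$-net of the unit sphere of $w_0^\perp$, with at most $5^D$ points. Then
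$$Q(w_0)\le\max_{z\in\mathcal Z}\sum_iV_i\big(1+4\langle z,X_i\rangle^2\big).$$
The variable $V_i\in[0,1]$ is independent of $\langle z,X_i\rangle$, and $\mathbb EV_i\le C\delta$. By convexity,
$$\mathbb Ee^{V_i(1+4\langle z,X_i\rangle^2)/16}\le1+\mathbb EV_i\;\mathbb Ee^{(1+4\langle z,X_i\rangle^2)/16}\le1+C\delta .$$
Hence $\mathbb Ee^{Q(w_0)/16}\le5^De^{Cn\delta}\le e^{CD}$. □

*Proof (Lemma 1)* We use [2, Theorem 1] for a model containing $f^*$, which reads as follows. Let $\psi,\omega$ be continuous non-decreasing functions, at least 1 at the point 1, such that $\psi(r)/r$ and $\omega(r)/r$ are non-increasing. Assume that $Ph^2\le\omega^2(\sqrt{-Ph})$ for all relative losses, and that
$$\sqrt n\,\mathbb E\sup_{Ph^2\le r^2}|(P_n-P)h|\le\psi(r)\quad\text{whenever }\psi(r)\le\sqrt nr^2 .$$
Let $r_*$ solve $\sqrt nr^2=\psi(\omega(r))$. Then, with probability at least $1-2e^{-x}$,
$$\max(-P\widehat h,P_n\widehat h)\le C\Big(r_*^2+\frac{\omega^2(r_*)}{nr_*^2}\,x\Big).$$

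Lemma 2 with $\epsilon=p=r^2\wedge1$ allows $\psi(r)=Cr\sqrt D$, the case $n<D$ being trivial. Assumption 1 allows $\omega(r)=(r^2/(\kappa_0\beta))^{1/(2\gamma)}$, and taking $w=-w^*$ shows that $\kappa_0\beta\le1$. Then $r_*^2$ is a constant multiple of $\beta p_*^\gamma$, and $\omega^2(r_*)/(nr_*^2)\le r_*^2/D$. The bound on $\rho(\widehat w,w^*)$ follows from Assumption 1. □

### A.2 Gaussian approximation

Fix two models, possibly equal, and call them 1 and 2. For $v\in\mathbb R^D$, let $w(v)$ be the unit vector proportional to $w^*+\pi p_*v$. Let $B_j$ be the ball of radius $K$ in $L_j$. By Lemma 1, we can fix $K\ge2$ such that $\widehat w_j\in w(B_j)$ with probability tending to 1. Uniformly over $|v|,|v'|\le K$,
$$\rho(w(v),w(v'))=(1+o(1))\,p_*|v-v'|.\tag{8}$$
This estimate does not depend on $D$, since only three dimensions are involved.

Lévy's Brownian motion $W$ is the centered Gaussian field on $\mathbb R^D$ with covariance $(|v|+|v'|-|v-v'|)/2$. By Dudley's bound, for $\epsilon\le1$,
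$$D^{-1/2}\,\mathbb E\sup_{|v|,|v'|\le K,\ |v-v'|\le\epsilon}|W(v)-W(v')|\le\varpi(\epsilon):=C\sqrt{\epsilon\log(eK/\epsilon)}.\tag{9}$$
Let $W_1,W_2$ be jointly Gaussian copies of $W$, whose cross-covariance is $t$ times the covariance of $W$. Set
$$\mathbb G_j(v)=\frac{W_j(v)}{\sqrt D}-\frac{E_*}{2\gamma}|v|^\gamma,\qquad \mathbb Z_1(v)=\frac1{\sqrt{nDp_*}}\sum_{i\le n}h_{w(v)}(U_i),$$
and define $\mathbb Z_2$ in the same way from $U^t$. A sum such as $\mathbb Z_1+\mathbb Z_2$ denotes the function $(v_1,v_2)\mapsto\mathbb Z_1(v_1)+\mathbb Z_2(v_2)$.

**Lemma 3** *For any sequence of non-empty compact sets $A\subseteq B_1\times B_2$,*
$$\sup_A(\mathbb Z_1+\mathbb Z_2)-\mathbb E\sup_A(\mathbb G_1+\mathbb G_2)\to0\quad\text{in probability.}$$

*Proof* Apply the Efron–Stein inequality to the pairs $(U_i,U_i^t)$. The variance of the first supremum is at most $C(nDp_*)^{-1}\mathbb E\sup_{|v|\le K}\sum_i|h_{w(v)}(U_i)|$. This is $O(1/D)$ by Lemma 2, since $|h_w|$ is the relative loss for the labels $-f^*(X)$. It remains to compare expectations, which we do by Lindeberg's method, in the spirit of the universality argument of [3].

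By (2), (8) and Assumption 1, $\mathbb E\mathbb Z_j-\mathbb E\mathbb G_j\to0$ uniformly. Replace $A$ by an $\epsilon$-net $T$ with $\log|T|\le CD\log(eK/\epsilon)$. By (9), Lemma 2 and the condition $a_n\to0$, each expected supremum changes by at most $C\varpi(\epsilon)+o(1)$. Next replace $\max_Tx$ by $(\lambda D)^{-1}\log\sum_Te^{\lambda Dx}$, where $\lambda$ is fixed. This costs at most $C\log(eK/\epsilon)/\lambda$.

After centering, $\lambda D(\mathbb Z_1+\mathbb Z_2)$ and $\lambda D(\mathbb G_1+\mathbb G_2)$ are both sums of $n$ independent, identically distributed vectors indexed by $T$. By (1) and (8), the covariances of the summands are $O(D/n)$ and agree up to $o(D/n)$, uniformly. The empirical summands are bounded by $4\lambda a_n$, and $D/n\to0$. A summand $\zeta$ of either kind therefore satisfies $\max_T\mathbb E|\zeta|^3e^{2|\zeta|}=o(D/n)$.

Let $\mu$ be a probability on $T$. For $x\in[0,1]$, the third derivative of $x\mapsto\log\mu(e^{x\zeta})$ is at most
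$$8\mu\big(|\zeta|^3e^{|\zeta|}\big)\,\mu\big(e^{|\zeta|}\big)\le8\mu\big(|\zeta|^3e^{2|\zeta|}\big)$$
in absolute value, by Jensen's inequality and Chebyshev's association inequality. Hence, uniformly in $\mu$,
$$\mathbb E\log\mu(e^\zeta)=\tfrac12\mathbb E\big[\mu(\zeta^2)-\mu(\zeta)^2\big]+o(D/n).$$
Exchange the summands one at a time, taking for $\mu$ the Gibbs weights defined by the mean and the other summands. The total change is $n\cdot o(D/n)/(\lambda D)=o(1)$. Finally let $\lambda\to\infty$, then $\epsilon\to0$. □

### A.3 The maximum on a sphere

The following is [8, Theorem 1 and equation (8)], written in terms of the function $\phi(q)=L-\int_0^q\alpha$ of that paper.

**Theorem 4** *Let $\chi(q)=\sum_{l\ge2}b_lq^l$ be a polynomial with non-negative coefficients. Let $H$ be a centered Gaussian field on the unit sphere of $\mathbb R^N$ with covariance $\chi(\langle x,x'\rangle)$. For $\nu\ge0$,*
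$$\lim_{N\to\infty}\mathbb E\max_x\Big(\frac{H(x)}{\sqrt N}+\nu x_1\Big)=\inf_\phi\frac12\Big(\nu^2\phi(0)+\int_0^1\Big(\chi''\phi+\frac1\phi\Big)\Big),$$
*where $\phi$ ranges over positive, continuous, non-increasing concave functions on $[0,1]$.*

On the unit sphere of $\mathbb R^N$, the field $W$ has covariance $\xi(\langle x,x'\rangle)$, where
$$\xi(q)=1-\sqrt{(1-q)/2}=\sum_{l\ge0}b_lq^l,\qquad b_l>0 .$$
We may thus write $W(x)=\sqrt{b_1}\langle g,x\rangle+H(x)$. Here $g$ is a standard Gaussian vector, and $H$ is an independent field with covariance $\xi(q)-b_1q$. Let $\Psi_N(\nu)=\mathbb E\max_x(H(x)/\sqrt N+\nu x_1)$.

**Lemma 4** *As $N\to\infty$, $\Psi_N(\sqrt{b_1})\to E_*$ and, uniformly for bounded $\nu$,*
$$\Psi_N(\nu)\le E_*+\frac{\nu^2-b_1}{E_*}+o(1).$$
*In particular $N^{-1/2}\,\mathbb E\max_{|x|=1}W(x)\to E_*$.*

*Proof* Let $\xi_k$ be the partial sum of degree $k$. The part of $H$ of degree larger than $k$ has increments of variance at most $|x-x'|\wedge4\sum_{l>k}b_l$. By Dudley's bound, its effect on $\Psi_N$ tends to 0 as $k\to\infty$, uniformly in $N$. The term of degree 0 has no effect. We may therefore apply Theorem 4 with $\chi''=\xi_k''$, and then let $k\to\infty$. Direct computation gives
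$$\xi''(q)=\frac{E_*^2}4\big(3(1-q)\big)^{-3/2},\qquad\xi'(2/3)=\frac{E_*^2}6,\qquad\int_{2/3}^1\sqrt{\xi''}=\frac{2E_*}3 .$$

For the upper bound, take $\phi(q)=\xi''(q\vee\frac23)^{-1/2}+\epsilon$, let $\epsilon\to0$, and use $\xi_k''\le\xi''$. The infimum is at most
$$\frac{\nu^2+\xi'(2/3)-b_1}{E_*}+\frac{E_*}6+\frac{2E_*}3=E_*+\frac{\nu^2-b_1}{E_*}.$$

For the lower bound, note that the convex function $\xi'$ lies above its tangent $E_*^2q/4$ at $2/3$. Given $\epsilon>0$, for large $k$ we thus have $\xi_k'(q)\ge(1-\epsilon)\xi'(q)\ge(1-\epsilon)E_*^2q/4$ on $[0,2/3]$. On this interval, a positive non-increasing $\phi$ is a mixture of indicators of intervals $[0,q]$. Hence
$$b_1\phi(0)+\int_0^{2/3}\xi_k''\phi\ge(1-\epsilon)\frac{E_*^2}4\int_0^{2/3}\phi .$$
By the arithmetic-geometric mean inequality, the infimum for $\nu^2=b_1$ is at least $\sqrt{1-\epsilon}\,E_*/3+\int_{2/3}^1\sqrt{\xi_k''}$. This tends to $E_*$ as $k\to\infty$ and $\epsilon\to0$.

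The uniformity in $\nu$ and the last assertion follow because $\Psi_N$ is 1-Lipschitz and $|g|/\sqrt N\to1$ in $L_1$. □

### A.4 Two weakly correlated fields

Let $S_j$ be the sphere of radius $r_j\le1$ in $L_j$. By scaling, the restriction of $W/\sqrt D$ to $S_j$ is distributed as
$$H_j(v)+\langle y_j,v\rangle,\qquad y_j=\sqrt{\frac{b_1}{r_jD}}\;\Pi_jg_j .\tag{10}$$
Here $H_j$ is a copy of $\sqrt{r_j/D}\,H(\cdot/r_j)$, and $g_j$ is an independent standard Gaussian vector of $\mathbb R^D$. Set
$$E_j=E_*\sqrt{\alpha_jr_j},\qquad \theta_j=\frac{2r_j^{3/2}}{E_*\sqrt{\alpha_j}} .$$
By Lemma 4, the maximum of (10) tends to $E_j$ in mean, and hence in probability by Gaussian concentration.

**Lemma 5** *Let $H_1,H_2$ be independent, and let $y_j\in L_j$ be deterministic vectors with $|y_j|^2\to b_1\alpha_j/r_j$. Let $\mathcal M_j(\eta)$ be the set of points of $S_j$ where $H_j+\langle y_j,\cdot\rangle$ is within $\eta$ of its maximum. For every $\epsilon\in(0,1)$ there is $\eta>0$ such that, with probability tending to 1,*
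$$\big|\langle v_1,v_2\rangle-\theta_1\theta_2\langle y_1,y_2\rangle\big|\le C\epsilon\qquad\text{for all }v_1\in\mathcal M_1(\eta),\ v_2\in\mathcal M_2(\eta).$$
*Neither $C$ nor $\eta$ depends on the sequences $y_j$, and $C$ does not depend on $\epsilon$.*

*Proof* For $y\in L_j$, let $M_j(y)=\max_{S_j}(H_j+\langle y,\cdot\rangle)$. With $N=\dim L_j$,
$$\mathbb EM_j(y)=\sqrt{r_jN/D}\;\Psi_N\big(|y|\sqrt{r_jD/N}\big).$$
Lemma 4 gives, uniformly for bounded $y$,
$$\mathbb EM_j(y)-\mathbb EM_j(y_j)\le\tfrac{\theta_j}2\big(|y|^2-|y_j|^2\big)+o(1).$$
Moreover, $M_j(y)$ is within $\eta$ of its mean outside an event of probability $2e^{-D\eta^2/2}$.

Let $\eta\le1$, $|z|\le2$ and $y=y_j+\sqrt\eta\,\Pi_jz$. Every $v\in\mathcal M_j(\eta)$ satisfies $\sqrt\eta\langle z,v\rangle\le M_j(y)-M_j(y_j)+\eta$. Therefore, for $D$ large and uniformly in $z$,
$$\mathbb P\Big\{\sup_{v\in\mathcal M_j(\eta)}\langle z,v-\theta_jy_j\rangle>C\sqrt\eta\Big\}\le4e^{-D\eta^2/2}.\tag{11}$$

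Apply (11) with $j=1$ and $z=g/\sqrt D$, where $g$ is an independent standard Gaussian vector. The supremum is always at most $C|z|$, so its expected excess over $C\sqrt\eta$ tends to 0. Consequently, with probability tending to 1,
$$\mathbb E\Big[\sup_{v\in\mathcal M_1(\eta)}\langle g,v\rangle\,\Big|\,H_1\Big]\le C\sqrt{\eta D}.$$
By Sudakov's minoration, $\mathcal M_1(\eta)$ then has an $\epsilon$-net $T$ with $\log|T|\le C\eta D/\epsilon^2$. Choose $\eta\le\epsilon^2$ so small that this is at most $D\epsilon^4/4$.

Conditionally on $H_1$, apply (11) with $j=2$, and with $\epsilon^2$ in place of $\eta$, to all $z\in T\cup(-T)$. The total failure probability is at most $8e^{-D\epsilon^4/4}$. Outside this event, $|\langle v_1,v_2-\theta_2y_2\rangle|\le C\epsilon$ on $\mathcal M_1(\eta)\times\mathcal M_2(\eta)$. Finally, (11) with $j=1$ and $z=\pm y_2/|y_2|$ gives $|\langle v_1-\theta_1y_1,y_2\rangle|\le C\epsilon$. □

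Call $(|v_1|,|v_2|,\langle v_1,v_2\rangle)$ the *type* of the pair $(v_1,v_2)$. Write $\Sigma=\Sigma_{12}$ and
$$u(t)=\frac{\Sigma-s_{12}(t)^2}2,\qquad m_j=\Big(1-\frac1{2\gamma}\Big)E_*r_j^\gamma .$$
Let $A_\epsilon$ be the set of pairs in $B_1\times B_2$ whose type is at distance at least $\epsilon$ from $(r_1,r_2,u(t))$.

**Lemma 6** *We have $\mathbb E\sup_{B_j}\mathbb G_j\to m_j$. Moreover, there is $t_0>0$ such that for all $t\in(0,t_0)$ and $\epsilon>0$,*
$$\limsup\mathbb E\sup_{A_\epsilon}(\mathbb G_1+\mathbb G_2)<m_1+m_2 .$$

*Proof* All the suprema have variance $O(1/D)$. Up to $o(1)$, the expected supremum over a union of finitely many sets is thus the largest of the expected suprema. By compactness, it suffices to work in a small neighborhood of each type. Empty sets of pairs are discarded.

By Lemma 4 and scaling, the expected maximum of $\mathbb G_j$ on the sphere of radius $r$ in $L_j$ tends to $E_*(\sqrt{\alpha_jr}-r^\gamma/(2\gamma))$. This function of $r$ attains its maximum $m_j$ only at $r_j$. Together with (9), this proves the first assertion, and it disposes of the types whose radii differ from $(r_1,r_2)$.

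Consider now a type $(r_1,r_2,u)$ with $u\ne u(t)$, and let
$$A(u,\delta)=\{(v_1,v_2)\in S_1\times S_2:|\langle v_1,v_2\rangle-u|\le\delta\}.$$
By radial projection and (9), it is enough to find $\delta>0$ such that
$$\limsup D^{-1/2}\,\mathbb E\sup_{A(u,\delta)}(W_1+W_2)<E_1+E_2.\tag{12}$$
Let $s=\sqrt{\Sigma-2u}$, which is the distance between the two points of a pair of this type.

*Close pairs.* The field $v\mapsto W_1(v)+W_2(v)$ is distributed as $\sqrt{2+2t}\,W$. Suppose $t\le1/2$ and $s\le s_0\le1/2$. For small $\delta$, the left-hand side of (12) is then at most $\sqrt3\,(E_1\wedge E_2)+\varpi(2s_0)$. We fix $s_0<\sqrt{\Sigma/3}$ so small that this is less than $E_1+E_2$. We then fix $t_0\le\min(1/2,2b_1s_0)$ so small that, for $t<t_0$, $s_{12}(t)$ is the only root of (6) exceeding $s_0$.

*A linearly coupled pair of fields.* Suppose $s>s_0$, and let $\vartheta=t/(2s)\le b_1$. Define $\widetilde W_j/\sqrt D$ on $S_j$ by (10), with $H_1$, $H_2$ and $(g_1,g_2)$ independent, and with $(g_1,g_2)$ jointly Gaussian such that
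$$\mathbb E\,g_1g_2^\top=\frac{\vartheta\sqrt{r_1r_2}}{b_1}\,I .$$
Each $\widetilde W_j$ is distributed as $W_j$ on $S_j$, and the cross-covariance is $\vartheta\langle v_1,v_2\rangle$. In probability, $|y_j|^2\to b_1\alpha_j/r_j$ and $\langle y_1,y_2\rangle\to\vartheta\alpha_{12}$. Since $2/E_*^2=(2/3)^{3/2}$,
$$\theta_1\theta_2\vartheta\alpha_{12}=\frac{t\,\tau_{12}}s\Big(\frac{2r_1r_2}3\Big)^{3/2}.$$
This differs from $u=(\Sigma-s^2)/2$, because $s$ is not a root of (6).

Apply Lemma 5 conditionally on $(g_1,g_2)$. There are $\eta,\delta_0>0$ such that, with probability tending to 1, $A(u,\delta_0)$ does not meet $\mathcal M_1(\eta)\times\mathcal M_2(\eta)$. By Gaussian concentration, for all $\delta\le\delta_0$,
$$\limsup D^{-1/2}\,\mathbb E\sup_{A(u,\delta)}(\widetilde W_1+\widetilde W_2)\le E_1+E_2-\eta.\tag{13}$$

*Comparison.* The cross-covariances of $(W_1,W_2)$ and $(\widetilde W_1,\widetilde W_2)$ differ by $\Theta(\langle v_1,v_2\rangle)$, where
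$$\Theta(x)=\frac t2\big(r_1+r_2-\sqrt{\Sigma-2x}\big)-\vartheta x .$$
This function is convex and, by the choice of $\vartheta$, minimal at $u$. Take two points $(v_1,v_2)$ and $(v_1',v_2')$ of $A(u,\delta)$. The variance of the increment of $W_1+W_2$ between them exceeds that of $\widetilde W_1+\widetilde W_2$ by
$$2\Theta(\langle v_1,v_2\rangle)+2\Theta(\langle v_1',v_2'\rangle)-2\Theta(\langle v_1,v_2'\rangle)-2\Theta(\langle v_1',v_2\rangle).$$
This is at most $\Omega(\delta):=4\sup_{|x-u|\le\delta}(\Theta(x)-\Theta(u))$, which tends to 0 with $\delta$.

On an $\epsilon'$-net of $A(u,\delta)$, add independent $\mathcal N(0,\Omega(\delta))$ variables to $\widetilde W_1+\widetilde W_2$ and apply the Sudakov–Fernique comparison. The left-hand side of (12) exceeds that of (13) by at most
$$2\varpi(\epsilon')+C\sqrt{\Omega(\delta)\log(eK/\epsilon')}.$$
Choosing first $\epsilon'$ and then $\delta$ makes this smaller than $\eta$, which proves (12). □

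### A.5 Analytic continuation

*Proof (Theorem 1)* By Lemma 1, the three ratios are uniformly integrable, so convergence in probability suffices. Define $\widehat v_j$ by $\widehat w_j=w(\widehat v_j)$ if $\widehat w_j\in w(B_j)$, and set $\widehat v_j=0$ otherwise. With probability tending to 1, $\widehat v_1(U)$ maximizes $\mathbb Z_1$ over $B_1$, and $\widehat v_2(U^t)$ maximizes $\mathbb Z_2$ over $B_2$.

Apply Lemma 3 with $A=B_1\times\{0\}$ and with $A=\{0\}\times B_2$. Together with Lemma 6, this gives $Z_j/\sqrt{nDp_*}\to m_j$. By (2), this is the second limit.

Let $t<t_0$. The same lemmas, applied to $A_\epsilon$, show that the pair of maximizers lies outside $A_\epsilon$ with probability tending to 1. Hence $|\widehat v_j|\to r_j$, which is the first limit by (8), and
$$\langle\widehat v_1(U),\widehat v_2(U^t)\rangle\to u(t)\quad\text{in probability.}\tag{14}$$

It remains to extend (14) to all $t<1$. For $l\in\{1,2\}$, let $(F_I)$ and $(G_I)$, with $I\subseteq\{1,\dots,n\}$, be the components of the Hoeffding decompositions of $\widehat v_1^{\otimes l}$ and $\widehat v_2^{\otimes l}$. Then
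$$\mathbb E\langle\widehat v_1(U),\widehat v_2(U^t)\rangle^l=\sum_It^{|I|}\,\mathbb E\langle F_I,G_I\rangle .$$
By orthogonality and the Cauchy–Schwarz inequality, these polynomials in $t$ are bounded by $K^{2l}$ on the complex unit disc. They converge to $u(t)^l$ on $(0,t_0)$. By Vitali's theorem, they converge on the open disc to a holomorphic function. As $u$ is real-analytic on $(0,1)$, the limit equals $u(t)^l$ on the whole of that interval.

The convergence of the first two moments proves (14) for every $t\in(0,1)$. Thus $|\widehat v_1(U)-\widehat v_2(U^t)|\to s_{12}(t)$ in probability, and (8) gives the third limit. □

## References

1. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press, Oxford (2013)
2. Boucheron, S., Massart, P.: A high-dimensional Wilks phenomenon. Probab. Theory Relat. Fields **150**, 405–433 (2011)
3. Carmona, P., Hu, Y.: Universality in Sherrington–Kirkpatrick's spin glass model. Ann. Inst. H. Poincaré Probab. Stat. **42**, 215–222 (2006)
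4. Chardon, H., Pathak, R., Zhivotovskiy, N.: Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507 (2026)
5. Chatterjee, S.: A new method of normal approximation. Ann. Probab. **36**, 1584–1610 (2008)
6. Chatterjee, S.: Superconcentration and Related Topics. Springer, Cham (2014)
7. Chen, W.-K., Dey, P., Panchenko, D.: Fluctuations of the free energy in the mixed $p$-spin models with external field. Probab. Theory Relat. Fields **168**, 41–53 (2017)
8. Chen, W.-K., Sen, A.: Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. Commun. Math. Phys. **350**, 129–173 (2017)
9. Eldan, R.: A simple approach to chaos for $p$-spin models. J. Stat. Phys. **181**, 1266–1276 (2020)
10. Fan, J., Zhang, C., Zhang, J.: Generalized likelihood ratio statistics and Wilks phenomenon. Ann. Stat. **29**, 153–193 (2001)
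11. Fyodorov, Y.V., Sommers, H.-J.: Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian. Nucl. Phys. B **764**, 128–167 (2007)
12. Kim, J., Pollard, D.: Cube root asymptotics. Ann. Stat. **18**, 191–219 (1990)
13. Klimovsky, A.: High-dimensional Gaussian fields with isotropic increments seen through spin glasses. Electron. Commun. Probab. **17** (2012)
14. Massart, P., Nédélec, É.: Risk bounds for statistical learning. Ann. Stat. **34**, 2326–2366 (2006)
15. Mukherjee, D., Banerjee, M., Ritov, Y.: Optimal linear discriminators for the discrete choice model in growing dimensions. Ann. Stat. **49**, 3324–3357 (2021)
16. Portnoy, S.: Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. Ann. Stat. **16**, 356–366 (1988)
17. Sur, P., Chen, Y., Candès, E.J.: The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled Chi-square. Probab. Theory Relat. Fields **175**, 487–558 (2019)
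18. Wilks, S.: The large-sample distribution of the likelihood ratio for testing composite hypotheses. Ann. Math. Stat. **9**, 60–62 (1938)
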